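\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\TT}{\mathsf{T}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the Mehrmann--Van Dooren bound for structure restoration in port-Hamiltonian descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perturbation of the even pencil of a port-Hamiltonian descriptor system generally fills in two zero blocks. Mehrmann and Van Dooren remove this fill-in by a congruence obtained from four quadratic matrix equations. Their main theorem states that these equations have a small solution if the norm $\theta$ of the fill-in is small enough relative to the smallest singular value $\sigma>0$ of two Kronecker product matrices. We give a short proof. Adding the equations in pairs gives two fixed point problems of the same form, and one application of the triangle inequality yields an invariant ball. The proof needs only $\theta\le\sigma$, which is weaker than the original hypothesis, and it lowers the constant in the bound from $2$ to $\sqrt2$. A scalar example shows that this range cannot be enlarged and that the bound is attained at its endpoint.
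\end{abstract}

\noindent{\bf Keywords:} backward error, port-Hamiltonian descriptor system, even pencil, quadratic matrix equation.

\section{Introduction}\label{sec:intro}

We revisit the backward error analysis that Mehrmann and Van Dooren \cite{MehV21} gave for the eigenvalue problem arising in passivity tests for \emph{descriptor systems}
\begin{equation}\label{sys}
\begin{array}{rcl}
E\dot x&=&Ax+Bu,\\
y&=&Cx+Du,
\end{array}
\end{equation}
with $E,A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $C\in\mathbb C^{m\times n}$ and $D\in\mathbb C^{m\times m}$. Our aim is a simpler proof of their main theorem.

We write $M^\TT$, $M^\HH$ and $\overline M$ for the transpose, the conjugate transpose and the entrywise conjugate of a matrix $M$, and $\vect(M)$ for the vector of its stacked columns. The spectral norm, the Frobenius norm and the smallest singular value are $\|M\|_2$, $\|M\|_F$ and $\sigma_{\min}(M)$. For several matrices we set $\|(M_1,\ldots,M_k)\|_F^2:=\sum_i\|M_i\|_F^2$. We use the standard rules $\vect(MXN)=(N^\TT\otimes M)\vect(X)$ and $\|MXN\|_F\le\|M\|_2\|X\|_F\|N\|_2$ without comment.

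\subsection{Port-Hamiltonian systems and their even pencils}

The system \eqref{sys} is in \emph{port-Hamiltonian (pH)} form if
\begin{equation}\label{pH}
E=E^\HH\ge0,\qquad
\mathcal W:=\frac12\begin{bmatrix}-A-A^\HH&C^\HH-B\\ C-B^\HH&D+D^\HH\end{bmatrix}\ge0 .
\end{equation}
Passivity is analyzed through the eigenstructure of the pencil
\begin{equation}\label{pencil}
s\E-\A:=s\begin{bmatrix}0&E&0\\-E^\HH&0&0\\0&0&0\end{bmatrix}
-\begin{bmatrix}0&A&B\\A^\HH&0&C^\HH\\B^\HH&C&D+D^\HH\end{bmatrix},
\end{equation}
which is \emph{even}, meaning that $\E=-\E^\HH$ and $\A=\A^\HH$. As in \cite{MehV21}, we suppose that a structure preserving method has returned the exact eigenstructure of $s(\E+\Delta_\E)-(\A+\Delta_\A)$, where, in the block partition of \eqref{pencil},
\begin{equation}\label{pert}
\Delta_\E=\begin{bmatrix}\Delta^\E_{11}&\Delta^\E_{12}&0\\ \Delta^\E_{21}&\Delta^\E_{22}&0\\0&0&0\end{bmatrix}=-\Delta_\E^\HH,
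\qquad
\Delta_\A=\big[\Delta^\A_{ij}\big]_{i,j=1}^3=\Delta_\A^\HH .
\end{equation}

\subsection{Backward error analysis}

The perturbed pencil is usually not of the form \eqref{pencil}, because its first two diagonal blocks have been filled in. The size of the fill-in is
\[
\theta:=\|(\Delta^\E_{11},\Delta^\E_{22},\Delta^\A_{11},\Delta^\A_{22})\|_F .
\]
It is removed in \cite{MehV21} by a congruence with
\begin{equation}\label{Z1}
Z_1:=\begin{bmatrix}I_n&Y_{12}&0\\Y_{21}&I_n&0\\0&0&I_m\end{bmatrix}.
\end{equation}
Put $E_\Delta:=E+\Delta^\E_{12}$ and $A_\Delta:=A+\Delta^\A_{12}$. The first two diagonal blocks of $Z_1^\HH(\A+\Delta_\A)Z_1$ and $Z_1^\HH(\E+\Delta_\E)Z_1$ vanish exactly when
\begin{align}
A_\Delta Y_{21}+Y_{21}^\HH A_\Delta^\HH&=-\Delta^\A_{11}-Y_{21}^\HH\Delta^\A_{22}Y_{21},\label{A1}\\
E_\Delta Y_{21}-Y_{21}^\HH E_\Delta^\HH&=-\Delta^\E_{11}-Y_{21}^\HH\Delta^\E_{22}Y_{21},\label{E1}\\
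A_\Delta^\HH Y_{12}+Y_{12}^\HH A_\Delta&=-\Delta^\A_{22}-Y_{12}^\HH\Delta^\A_{11}Y_{12},\label{A2}\\
-E_\Delta^\HH Y_{12}+Y_{12}^\HH E_\Delta&=-\Delta^\E_{22}-Y_{12}^\HH\Delta^\E_{11}Y_{12}.\label{E2}
\end{align}
The left hand sides are described by the $2n^2\times2n^2$ matrices
\[
K_1(E,A):=\begin{bmatrix}I_n\otimes E&-\overline E\otimes I_n\\ I_n\otimes A&\overline A\otimes I_n\end{bmatrix},\qquad
K_2(E,A):=\begin{bmatrix}-I_n\otimes E^\HH&E^\TT\otimes I_n\\ I_n\otimes A^\HH&A^\TT\otimes I_n\end{bmatrix},
\]
evaluated at $(E_\Delta,A_\Delta)$, and we abbreviate
\[
\sigma:=\min_{i=1,2}\sigma_{\min}\big(K_i(E_\Delta,A_\Delta)\big).
\]
In this notation the main result of \cite{MehV21} reads as follows.

\begin{theorem}[{\cite[Theorem 2.1]{MehV21}}]\label{thm:MV}
Let $\delta:=\sigma-2\max\{\|\Delta^\A_{12}\|_2,\|\Delta^\E_{12}\|_2\}$ and $\omega:=\sqrt2\,\theta$. Whenever $\delta>0$ and $\theta\omega/\delta^2<1/4$, the equations \eqref{A1}--\eqref{E2} admit a solution with
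\[
\|(Y_{12},Y_{21})\|_F\le2\theta/\delta .
\]
\end{theorem}

We address two questions.
\begin{enumerate}
\item Can this theorem be proved without analyzing a sequence of iterates?
\item How large can $\theta/\sigma$ be before solvability may fail?
\end{enumerate}

\subsection{Quadratic matrix equations}

The proof in \cite{MehV21} uses the method of Stewart \cite{Ste73,SteS90}, which also underlies the backward error analyses in \cite{DopLPV18,DopPV19}. Each unknown is split into Hermitian and skew-Hermitian parts, and a vectorized iteration is set up for these parts. The iterates are majorized by a nonlinear scalar recursion, the limit of this recursion is determined, and the iterates are shown to form a Cauchy sequence. The last two steps are quoted from \cite{DopLPV18}. We know of no other proof of Theorem~\ref{thm:MV} in the literature. The proof below omits all of these steps and quotes no result on linear or quadratic matrix equations.

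Its ingredients have been used elsewhere. Adding the two coefficients of an even pencil is the Cayley transformation to a palindromic pencil \cite{MacMMM06}. The resulting type of linear operator is studied in \cite{ByeK06,DeTD11}, and the real analogue of the resulting quadratic equation is the T-Riccati equation of \cite{BenIMP22,BenP21}. Topological fixed point theorems are an established tool in perturbation analysis, where they are usually combined with a scalar majorant equation, see \cite{KonMP01}. Closest to our argument is the unit ball estimate for the operator Riccati equation in \cite[proof of Theorem 5.2]{EspL12}, where the method is attributed to \cite{AlbMS09}. Our contribution is to observe that adding the equations \eqref{A1}--\eqref{E2} in pairs preserves all the relevant norms, so that an estimate of this kind proves Theorem~\ref{thm:MV} by itself, with sharp constants.

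The whole proof is in Section~\ref{sec:bounds}. The rest of Section~\ref{sec:main} recovers the convergence of the iteration of \cite{MehV21} and, for $E>0$, $\mathcal W>0$ and small perturbations, the existence of a nearby pH system. Section~\ref{sec:example} shows sharpness, and Section~\ref{sec:conclusion} concludes.

\section{Constructing the congruence that restores the structure}\label{sec:main}

In Sections~\ref{sec:bounds} and~\ref{sec:iter} the matrices $E,A\in\mathbb C^{n\times n}$ are arbitrary. Only the symmetries in \eqref{pert} are used.

\subsection{Bounds on the solution of the quadratic equations}\label{sec:bounds}

Every square matrix is uniquely a sum $H+S$ with $H=H^\HH$ and $S=-S^\HH$. Since the trace of $HS$ has zero real part,
\begin{equation}\label{pyth}
\|H+S\|_F=\|(H,S)\|_F .
\end{equation}
Both sides of \eqref{A1} are Hermitian and both sides of \eqref{E1} are skew-Hermitian, whatever $Y=Y_{21}$ is. These two equations are therefore equivalent to their sum
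\begin{equation}\label{one}
\Lop(Y)=-\Delta_1-Y^\HH\Delta_2Y,
\end{equation}
where
\[
\Lop(Y):=(A_\Delta Y+Y^\HH A_\Delta^\HH)+(E_\Delta Y-Y^\HH E_\Delta^\HH),\qquad
\Delta_j:=\Delta^\A_{jj}+\Delta^\E_{jj}.
\]
By \eqref{pyth} we have $\|(\Delta_1,\Delta_2)\|_F=\theta$, and hence $\|\Delta_1\|_F+\|\Delta_2\|_F\le\sqrt2\,\theta$.

\begin{lemma}\label{lem:L}
If $\sigma>0$, then $\Lop$ is a bijection of $\mathbb C^{n\times n}$, and $\|\Lop(Y)\|_F\ge\sqrt2\,\sigma\|Y\|_F$ for all $Y$.
\end{lemma}
\begin{proof}
By \eqref{pyth} and the definition of $K_1$,
\[
\|\Lop(Y)\|_F=\left\|K_1(E_\Delta,A_\Delta)\begin{bmatrix}\vect(Y)\\ \vect(Y^\HH)\end{bmatrix}\right\|_2\ge\sqrt2\,\sigma\|Y\|_F .
\]
So $\Lop$ is an injective $\mathbb R$-linear map of a finite-dimensional space into itself, and thus bijective.
\end{proof}

The only other tool is Brouwer's theorem: a continuous map of a closed ball of a finite-dimensional Euclidean space into itself has a fixed point.

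\begin{theorem}\label{thm:main}
If $\sigma>0$ and $\theta\le\sigma$, then \eqref{A1}--\eqref{E2} admit a solution with
\begin{equation}\label{bound}
\|Y_{12}\|_F\le\theta/\sigma,\qquad\|Y_{21}\|_F\le\theta/\sigma .
\end{equation}
\end{theorem}
\begin{proof}
The solutions of \eqref{one} are the fixed points of the continuous map
\[
\Phi(Y):=-\Lop^{-1}(\Delta_1+Y^\HH\Delta_2Y).
\]
For $\|Y\|_2\le1$, Lemma~\ref{lem:L} gives
\begin{equation}\label{key}
\|\Phi(Y)\|_F\le\frac{\|\Delta_1\|_F+\|\Delta_2\|_F}{\sqrt2\,\sigma}\le\frac\theta\sigma .
\end{equation}
Since $\theta/\sigma\le1$, the ball $\Ball:=\{Y:\|Y\|_F\le\theta/\sigma\}$ is mapped into itself, and so it contains a fixed point $Y_{21}$.

Replacing $(E_\Delta,A_\Delta)$ by $(-E_\Delta^\HH,A_\Delta^\HH)$ and exchanging the indices $1$ and $2$ turns \eqref{A1}--\eqref{E1} into \eqref{A2}--\eqref{E2}. As $K_1(-E_\Delta^\HH,A_\Delta^\HH)=K_2(E_\Delta,A_\Delta)$, the same argument yields $Y_{12}$.
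\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MV}]
The hypotheses imply $\theta<\delta\le\sigma$. Theorem~\ref{thm:main} then provides a solution with $\|(Y_{12},Y_{21})\|_F\le\sqrt2\,\theta/\sigma\le2\theta/\delta$.
\end{proof}

\begin{remark}{\rm
The definition of $\delta$ entered only through $\delta\le\sigma$. This inequality also holds if $\delta$ is formed with the unperturbed matrices $K_i(E,A)$, as in \cite[Lemma 2.2]{MehV21}. Indeed, each of the four blocks of $K_i(E_\Delta,A_\Delta)-K_i(E,A)$ has spectral norm at most $\max\{\|\Delta^\A_{12}\|_2,\|\Delta^\E_{12}\|_2\}$, so the whole difference has at most twice this norm.}
\end{remark}

\subsection{Convergence of the iteration}\label{sec:iter}

For Theorem~\ref{thm:MV} one can dispense with Brouwer's theorem at the price of one more inequality. For $X,Y\in\Ball$, the identity
$X^\HH\Delta_2X-Y^\HH\Delta_2Y=X^\HH\Delta_2(X-Y)+(X-Y)^\HH\Delta_2Y$
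and Lemma~\ref{lem:L} give
\begin{equation}\label{lip}
\|\Phi(X)-\Phi(Y)\|_F\le\frac{2(\theta/\sigma)\,\theta}{\sqrt2\,\sigma}\,\|X-Y\|_F=\frac{\theta\omega}{\sigma^2}\,\|X-Y\|_F .
\end{equation}
Under the hypotheses of Theorem~\ref{thm:MV} the last factor $\theta\omega/\sigma^2$ is less than $1/4$. By the contraction principle, a strict contraction of a nonempty complete metric space has exactly one fixed point. Hence \eqref{key} and \eqref{lip} produce $Y_{21}\in\Ball$, and the iterates $Y^{(0)}:=0$, $Y^{(k+1)}:=\Phi(Y^{(k)})$ satisfy
\[
\|Y^{(k)}-Y_{21}\|_F\le4^{-k}\,\theta/\sigma .
\]
The Hermitian and skew-Hermitian parts of $\Lop(Y^{(k+1)})=-\Delta_1-(Y^{(k)})^\HH\Delta_2Y^{(k)}$ are exactly the scheme of \cite[Section 2.2]{MehV21}. Moreover, by \eqref{key} every solution of \eqref{one} with $\|Y\|_2\le1$ lies in $\Ball$, and so it equals $Y_{21}$. The same statements hold for $Y_{12}$.

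\subsection{The complete transformation}\label{sec:complete}

Theorem~\ref{thm:MV} is used in \cite{MehV21} to find a nearby pH system that has the computed eigenstructure. We include this consequence for completeness. Where \cite{MehV21} uses a polar factor to make the perturbed $E$ Hermitian again, we transform it back to $E$ itself. Let $\sigma_0:=\min_{i}\sigma_{\min}(K_i(E,A))$ and $\varepsilon:=\|(\Delta_\E,\Delta_\A)\|_F$. The constants in the $\Ord$-terms depend only on the unperturbed system.

\begin{corollary}\label{cor:pH}
Let \eqref{sys} be a pH system with $E>0$ and $\mathcal W>0$. Then $\sigma_0>0$. For every perturbation \eqref{pert} with $\varepsilon$ sufficiently small, there is a nonsingular $Z$ such that
\[
Z^\HH\big(s(\E+\Delta_\E)-(\A+\Delta_\A)\big)Z=s\E-\widehat\A
\]
is the pencil \eqref{pencil} of a pH system with the same matrix $E$, and
\[
\|Z-I\|_F\le\frac{\sqrt2}{\sigma_0}\sqrt{\theta^2+\|\Delta^\E_{12}\|_F^2}+\Ord(\varepsilon^2),\qquad
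\|\widehat\A-\A\|_F\le\Big(1+\frac{2\sqrt2\,\|\A\|_2}{\sigma_0}\Big)\varepsilon+\Ord(\varepsilon^2).
\]
\end{corollary}
\begin{proof}
A null vector of $K_1(E,A)$ corresponds to matrices $U,V$ with $EU=VE$ and $AU=-VA^\HH$. Eliminating $U$ gives $MV+VM^\HH=0$ with $M:=AE^{-1}$. Since $E>0$ and $A+A^\HH<0$, all eigenvalues of $M$ have negative real part. The function $e^{tM}Ve^{tM^\HH}$ is thus constant and tends to zero as $t\to\infty$, so $V=U=0$. For $K_2(E,A)$ replace $A$ by $A^\HH$. This shows $\sigma_0>0$.

Next we repeat a computation from \cite[Section 2.1]{MehV21}. For $\xi\in\mathbb R$, a unit vector $u$ and $v:=(A-\imath\xi E)^\HH u$,
\[
\begin{bmatrix}-\imath\xi\,(u^\TT\otimes u^\HH)&u^\TT\otimes u^\HH\end{bmatrix}K_1(E,A)
=\begin{bmatrix}u^\TT\otimes v^\HH&v^\TT\otimes u^\HH\end{bmatrix}.
\]
Taking norms and minimizing over $u$ and $\xi$ relates $\sigma_0$ to the \emph{stability radius} $\rho(E,A)$:
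\begin{equation}\label{rho}
\frac{\sigma_0}{\sqrt2}\le\rho(E,A):=\inf_{\xi\in\mathbb R}\frac{\sigma_{\min}(A-\imath\xi E)}{\sqrt{1+\xi^2}} .
\end{equation}
Letting $\xi\to\infty$ we find $\|E^{-1}\|_2\le\sqrt2/\sigma_0$.

Since $\sigma=\sigma_0+\Ord(\varepsilon)$ and $\theta\le\varepsilon$, Theorem~\ref{thm:main} applies for small $\varepsilon$ and gives $Y_{12},Y_{21}=\Ord(\varepsilon)$. With $Z_1$ as in \eqref{Z1}, the $(1,2)$ block of $Z_1^\HH(\E+\Delta_\E)Z_1$ is
\[
\widetilde E=E_\Delta+\Delta^\E_{11}Y_{12}+Y_{21}^\HH\Delta^\E_{22}-Y_{21}^\HH E_\Delta^\HH Y_{12}=E+\Delta^\E_{12}+\Ord(\varepsilon^2).
\]
For small $\varepsilon$ this block is invertible, and so is
\[
Z:=Z_1\diag(I_n,\widetilde E^{-1}E,I_m)
=I+\begin{bmatrix}0&Y_{12}&0\\Y_{21}&-E^{-1}\Delta^\E_{12}&0\\0&0&0\end{bmatrix}+\Ord(\varepsilon^2).
\]
The first bound follows from \eqref{bound} and the estimate for $\|E^{-1}\|_2$. The second follows from the first, because $\widehat\A:=Z^\HH(\A+\Delta_\A)Z$ satisfies
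\[
\widehat\A-\A=\Delta_\A+(Z-I)^\HH\A+\A(Z-I)+\Ord(\varepsilon^2).
\]

A block diagonal congruence keeps zero blocks. Hence $Z^\HH(\E+\Delta_\E)Z=\E$, and the first two diagonal blocks of the Hermitian matrix $\widehat\A$ vanish. Its off-diagonal blocks define $\widehat A,\widehat B,\widehat C$ as in \eqref{pencil}, and we put $\widehat D:=D+\frac12\Delta^\A_{33}$. The matrix $\mathcal W$ in \eqref{pH} changes by $\Ord(\varepsilon)$, so it stays positive definite for small $\varepsilon$.
\end{proof}

\section{A scalar example}\label{sec:example}

The sharpness of Theorem~\ref{thm:main} can be checked by hand. Take $n=m=1$, $A=-1$ and $E=B=C=D=1$. This is a pH system with $\mathcal W=I_2$. Let $\Delta^\A_{11}=\Delta^\A_{22}=t>0$, and let all other blocks in \eqref{pert} be zero. Then
\[
K_1=\begin{bmatrix}1&-1\\-1&-1\end{bmatrix},\qquad
K_2=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\qquad
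\sigma=\delta=\sqrt2,\qquad\theta/\sigma=t .
\]
Equations \eqref{E1} and \eqref{E2} force $Y_{21}$ and $Y_{12}$ to be real. By \eqref{A1} and \eqref{A2}, both are then roots of
\[
ty^2-2y+t=0 .
\]
For $t>1$ there is no real root, so solvability can fail for every ratio $\theta/\sigma>1$. For $t=1$ the only solution is $Y_{12}=Y_{21}=1$, and both inequalities in \eqref{bound} are equalities. In the notation of Theorem~\ref{thm:MV}, the condition $\theta\omega/\delta^2<1/4$ can therefore be relaxed to $\theta\omega/\delta^2\le\sqrt2$, and no larger constant is possible.

\section{Concluding remarks}\label{sec:conclusion}

The equations that restore the zero blocks of the pencil \eqref{pencil} are the Hermitian and skew-Hermitian parts of two square equations of the form \eqref{one}. In that form, the theorem of Mehrmann and Van Dooren follows from a dimension count and the single estimate \eqref{key}. The same estimate gives the optimal range $\theta\le\sigma$ for $\sigma>0$.

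As in \cite{MehV21}, the upper bounds are expressed through singular values of $K_1$ and $K_2$. Inequality \eqref{rho} shows that the factor $1/\sigma_0$ in them is large when the stability radius is small. A comparison in the opposite direction is suggested by the experiments in \cite{MehV21}, but it is not part of their theorem and is not claimed here.

\begin{thebibliography}{99}

\bibitem{AlbMS09}
S.~Albeverio, A.~K. Motovilov, and A.~A. Shkalikov.
Bounds on variation of spectral subspaces under $J$-self-adjoint perturbations.
{\em Integral Equations Operator Theory}, 64:455--486, 2009.

\bibitem{BenIMP22}
P.~Benner, B.~Iannazzo, B.~Meini, and D.~Palitta.
Palindromic linearization and numerical solution of nonsymmetric algebraic T-Riccati equations.
arXiv:2110.03254, 2021.

\bibitem{BenP21}
P.~Benner and D.~Palitta.
On the solution of the nonsymmetric T-Riccati equation.
arXiv:2003.03693, 2020.

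\bibitem{ByeK06}
R.~Byers and D.~Kressner.
Structured condition numbers for invariant subspaces.
{\em SIAM J. Matrix Anal. Appl.}, 28:326--347, 2006.

\bibitem{DeTD11}
F.~De Ter\'an and F.~M. Dopico.
Consistency and efficient solution of the Sylvester equation for $\star$-congruence.
{\em Electron. J. Linear Algebra}, 22:849--863, 2011.

\bibitem{DopLPV18}
F.~M. Dopico, P.~W. Lawrence, J.~P\'erez, and P.~Van Dooren.
Block Kronecker linearizations of matrix polynomials and their backward errors.
{\em Numer. Math.}, 140:373--426, 2018.

\bibitem{DopPV19}
F.~M. Dopico, J.~P\'erez, and P.~Van Dooren.
Structured backward error analysis of linearized structured polynomial eigenvalue problems.
{\em Math. Comp.}, 88:1189--1228, 2019.

\bibitem{EspL12}
R.~Esp\'{\i}nola and M.~Lacruz.
Applications of fixed point theorems in the theory of invariant subspaces.
arXiv:1210.5557, 2012.

\bibitem{KonMP01}
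M.~Konstantinov, V.~Mehrmann, and P.~Petkov.
Perturbation analysis of Hamiltonian Schur and block-Schur forms.
{\em SIAM J. Matrix Anal. Appl.}, 23:387--424, 2001.

\bibitem{MacMMM06}
D.~S. Mackey, N.~Mackey, C.~Mehl, and V.~Mehrmann.
Structured polynomial eigenvalue problems: good vibrations from good linearizations.
{\em SIAM J. Matrix Anal. Appl.}, 28:1029--1051, 2006.

\bibitem{MehV21}
V.~Mehrmann and P.~Van Dooren.
Structured backward errors for eigenvalues of linear port-Hamiltonian descriptor systems.
{\em SIAM J. Matrix Anal. Appl.}, 42:1--16, 2021.
Statements and numbering are quoted from arXiv:2005.04744, May 2020.

\bibitem{Ste73}
G.~W. Stewart.
Error and perturbation bounds for subspaces associated with certain eigenvalue problems.
{\em SIAM Rev.}, 15:727--764, 1973.

\bibitem{SteS90}
G.~W. Stewart and J.-G. Sun.
{\em Matrix Perturbation Theory}.
Academic Press, Boston, 1990.

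\end{thebibliography}

\end{document}
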